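\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\diamond$}

\begin{document}

\title{Possible and Necessary Welfare in Sequential Allocation:\\
A Short Proof from Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When agents pick indivisible goods in turn, social welfare depends on the order of the turns. Aziz, Kalinowski, Walsh and Xia classified the complexity of deciding whether some order, or every order, in a given class reaches a given utilitarian or egalitarian welfare, for sincere agents with additive utilities. We give a short, self-contained proof of their classification. One preference profile, built from {\sc Vertex Cover} and analysed by counting turns, replaces the five hardness theorems that the original proof imports. The same profile settles the case that the classification left open: over unrestricted policies, deciding necessary utilitarian welfare is coNP-complete.
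\end{abstract}

\section{Introduction}

Sports drafts and some course allocation systems use {\em sequential allocation}: a sequence of agents, called the policy, is fixed, and each agent in the sequence takes its favourite remaining item. Often only a class of acceptable policies is settled in advance. It is then natural to ask whether a target welfare is {\em possible}, that is, reached by some policy in the class, or {\em necessary}, that is, reached by all of them.

Aziz, Kalinowski, Walsh and Xia \cite{akwx} studied these two questions for utilitarian and egalitarian welfare and for four classes of policies. Agents are sincere, utilities are additive, and the number of agents is part of the input. Their main result, proved in their Theorems 1--6 and 8 and collected in their Table 1, classifies fifteen of the sixteen resulting problems. Three take polynomial time, and twelve are NP-complete or coNP-complete.

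Most of the work behind this classification is done elsewhere. Ten of the twelve hardness results are deduced from five theorems of Aziz, Walsh and Xia about which items an agent can or must receive \cite[Theorems 9, 12, 14, 22 and 23]{awx}. The proofs of those theorems draw in turn on {\sc Exact 3-Cover} and on Saban and Sethuraman's hardness theorem for serial dictatorship \cite{ss}. The other two results come from numerical 3-dimensional matching. We know of no later proof that shortens this chain.

We prove the whole classification directly, using only the NP-completeness of {\sc Vertex Cover} and a polynomial algorithm for weighted bipartite matching. The idea is to make the vertices and edges of a graph into items, and to rank them so that an edge can be picked only after one of its endpoints. Removing all the edges in few turns then amounts to finding a small vertex cover. One extra agent, who ranks the edges first, detects whether this has happened. The class of policies matters only through how long that agent can be kept waiting.

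This one profile yields all ten results that were obtained from \cite{awx}. A brief reduction of a familiar kind gives the other two. The profile also proves coNP-completeness of the sixteenth problem, necessary utilitarian welfare over all policies, which is left open in \cite{akwx}. We do not revisit the special cases of two agents, Borda utilities and house allocation, which \cite{akwx} treats outside the classification.

\section{Welfare and sincere picking}

There are $n$ agents and $m$ items. Agent $i$ has a non-negative integer utility $u_i(o)$ for each item $o$, and utilities are additive. (Rational utilities can be scaled to integers.) The {\em utilitarian welfare} of an allocation is the sum of the agents' utilities, and its {\em egalitarian welfare} is their minimum. Each agent has a fixed strict ranking of the items, in order of non-increasing utility.

A {\em policy} is a sequence of $m$ agents. At each turn, the named agent takes the remaining item that it ranks highest. Besides the class of all policies, we consider three nested classes, for which $n$ divides $m$. A policy is {\em balanced} if each agent has $m/n$ turns. It is {\em recursively balanced} if it splits into rounds, each of which is a permutation of the agents. It is {\em balanced alternating} if, in addition, each round after the first reverses its predecessor.

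A standard perturbation shows that it does not matter how ties in utility are broken.

\begin{lemma}\label{ties}
Let $b_i(o)$ be the number of items that agent $i$ ranks below $o$, and put
\[u'_i(o)=m^2u_i(o)+b_i(o).\]
These utilities induce the given rankings without ties. For either kind of welfare, an allocation of welfare $W'$ under $u'$ has welfare $\lfloor W'/m^2\rfloor$ under $u$.
\end{lemma}
\begin{proof}
Down the ranking of agent $i$, the value $u_i$ never increases and $b_i$ strictly decreases. In any allocation, the terms $b_i(o)$ add up to at most $m(m-1)<m^2$.
\end{proof}

Thus a target $t$ under $u$ is equivalent to the target $m^2t$ under $u'$. Our algorithms may therefore assume that there are no ties, and our reductions may break ties as they please.

\section{Possible and necessary welfare}

Each class of policies gives four decision problems.

\medskip
\noindent\fbox{\begin{minipage}{0.95\columnwidth}
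{\sc Possible/Necessary Utilitarian/Egalitarian Welfare}

{\bf Input:} agents, items, utilities and an integer target $t$.

{\bf Question:} under sincere picking, is the utilitarian/egalitarian welfare at least $t$ for some/every policy in the class?
\end{minipage}}
\medskip

A policy can be simulated in polynomial time, so the possible problems are in NP and the necessary problems are in coNP. All numbers in our reductions are polynomially bounded, also after applying Lemma~\ref{ties}. Hence all our hardness results hold in the strong sense.

We reduce from {\sc Vertex Cover}, which is NP-complete \cite{gj}: given a graph $G=(V,E)$ and an integer $k$, is there a set of at most $k$ vertices that meets every edge? We call such a set a {\em small cover}. We may assume that $1\le k<|V|$ and that no vertex is isolated. A small cover can always be enlarged to exactly $k$ vertices. Write $E(v)$ for the set of edges at $v$.

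\paragraph{The profile.}
The construction has two parameters: a {\em deadline} $L\ge |E|+k$, and a possibly empty set $J$ of junk items. The items are the vertices, the edges, the junk, and a set $D$ of dummies with
\[|D|=L-|E|-k.\]
For each vertex $v$ there are $\deg(v)+1$ agents, the {\em pickers of type $v$}. This makes $N=|V|+2|E|$ pickers. There is one more agent, the {\em watcher}. The rankings are as follows, with any order inside each block.
\begin{align*}
\text{type $v$:}\quad & D\succ v\succ E(v)\succ V\setminus\{v\}\\
 & \phantom{D}\succ E\setminus E(v)\succ J,\\
\text{watcher:}\quad & E\succ J\succ D\cup V.
\end{align*}

\begin{lemma}\label{key}
(a) If the watcher's first turn is preceded by at most $L$ turns, and the watcher does not take an edge at that turn, then $G$ has a small cover.

(b) If $C$ is a vertex cover of size $k$, there is a sequence $\sigma$ of $|E|+k$ distinct pickers with the following property. Any $|D|$ initial turns by pickers, followed by $\sigma$, remove exactly $D\cup C\cup E$.
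\end{lemma}
\begin{proof}
(a) The watcher ranks the edges first, so the pickers took all of them in the preceding turns. They also took all of $D$, which they prefer to any edge. Hence the set $C$ of vertices taken in these turns satisfies
\[|C|\le L-|D|-|E|=k<|V|.\]
In particular, some vertex was available throughout. Now let $e$ be any edge, and let $v$ be the type of the picker who took it. This picker prefers every vertex to every edge outside $E(v)$, so $e\in E(v)$. It also prefers $v$ to $e$, so $v$ had already been taken. Thus $C$ meets $e$.

(b) The initial turns remove $D$. Treat the vertices $v\in C$ one at a time. One picker of type $v$ takes $v$, and further pickers of type $v$ take the remaining edges of $E(v)$, one each. There are enough pickers of this type. As $C$ is a cover, these turns remove exactly $C\cup E$.
\end{proof}

To pass from items to necessary welfare, we adapt the utilities used in \cite[Theorem 4]{akwx}. The parameters will always be chosen so that $m=r(N+1)$ for an integer $r\ge1$. Call a policy {\em bad} if the watcher receives at least $r$ items and no edge.

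\begin{lemma}\label{bad}
Let the pickers value every item at $1$. Let the watcher value each edge at $m$ and every other item at $0$. Then a policy misses the utilitarian target $m-r+1$ iff it is bad, and a balanced policy misses the egalitarian target $1$ iff it is bad.
\end{lemma}
\begin{proof}
These utilities are consistent with the rankings. If the watcher gets an edge, the utilitarian welfare is at least $m$. Otherwise it equals $m$ minus the number of the watcher's items. Under a balanced policy every agent gets $r$ items, so each picker has utility $r\ge1$, and the watcher has utility $0$ iff it gets no edge.
\end{proof}

\section{All policies and balanced policies}

We begin with the three tractable problems. The algorithms are essentially those of \cite{akwx}. For completeness we include the usual trading cycle argument \cite{ttc,bk,bl}.

\begin{theorem}\label{easy}
{\sc Possible Utilitarian Welfare} is in P for the class of all policies and for balanced policies. {\sc Necessary Egalitarian Welfare} is in P for the class of all policies.
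\end{theorem}
\begin{proof}
By Lemma~\ref{ties}, assume that there are no ties. Compute an allocation of maximum utilitarian welfare. In the unrestricted case, give each item to an agent who values it most. In the balanced case, take a maximum weight perfect matching between the items and $m/n$ copies of each agent \cite{kuhn}. It suffices to show that some policy produces this allocation, since a policy producing a balanced allocation is balanced.

Let $R\neq\emptyset$ be the set of items not yet picked. Let each agent who owns an item of $R$ point to the owner of its favourite item in $R$. The pointers contain a cycle. If this cycle had two or more agents, we could give each of them its favourite in exchange for one of its own items of $R$. That would raise the welfare and preserve the bundle sizes, which is impossible. So some agent owns its favourite item in $R$. Give that agent the next turn, and repeat.

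For the last claim, if $n\ge2$ then giving all turns to one agent yields the least possible egalitarian welfare, $0$. If $n=1$, there is only one policy.
\end{proof}

Possible egalitarian welfare for these two classes is the only hard problem for which we do not use the profile. We let vertex agents compete for identical prizes, as in Lee's reduction for Nash welfare \cite{lee}.

\begin{theorem}\label{egal}
{\sc Possible Egalitarian Welfare} is strongly NP-complete for the class of all policies and for balanced policies. For the class of all policies, this holds even when $m=\lceil cn\rceil$, for any fixed rational $c>1$.
\end{theorem}
\begin{proof}
The target is $t=|V|$. There is an agent for each vertex, and there are $p$ extra agents. The items are the edges, $k+p$ prizes, and some worthless items. Everyone values each prize at $t+1$. Agent $v$ gives the edges of $E(v)$ positive integer values that sum to $t$. All other utilities are $0$.

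Suppose that everyone reaches $t$. Each extra agent holds a prize, so at most $k$ vertex agents do. A vertex agent without a prize holds all its edges, so no two such agents are adjacent. Hence the vertices with prizes form a small cover.

Conversely, let $C$ be a cover of size $k$. Give one turn to each extra agent and each agent in $C$. They take all the prizes. Then give $\deg(v)$ turns to each $v\notin C$. No two of these agents share an edge, so each collects $E(v)$. Everyone has now reached $t$, however the policy continues.

For balanced policies, take $p=0$ and pad with worthless items to $m=t^2$. No agent has used more than $t$ turns above, so the policy can be completed to a balanced one. For all policies, take $p=\lceil |E|/(c-1)\rceil$. There are $k+p+|E|<n+|E|\le cn$ prizes and edges, so we can pad to $m=\lceil cn\rceil$.
\end{proof}

Taking $c=2$, and padding further if desired, gives the statement for $m\ge2n$ in \cite[Theorem 2]{akwx}. The discussion there also mentions identical utilities. This case is not part of the classification, but a routine argument covers it.

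\begin{remark}
For the class of all policies, {\sc Possible Egalitarian Welfare} is strongly NP-complete with identical utilities and $m=2n$.
\end{remark}
\begin{proof}
It is strongly NP-complete to decide whether $3q$ positive integers of total $qB$ split into $q$ groups of sum $B$ \cite{gj}. Take these integers as item values, add $q$ items of value $B$, and use $2q$ agents. Some allocation gives everyone at least $B$, and hence exactly $B$, iff the split exists. With a common ranking, any allocation is produced by listing the owners of the items in rank order.
\end{proof}

We now return to the profile. In these two classes, a watcher with $r$ turns can be kept waiting until only $r$ items remain.

\begin{theorem}\label{nec}
{\sc Necessary Utilitarian Welfare} is coNP-complete for the class of all policies and for balanced policies. {\sc Necessary Egalitarian Welfare} is coNP-complete for balanced policies.
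\end{theorem}
\begin{proof}
Take $r=|V|-k$, $L=rN$ and $J=\emptyset$. Then
\[m=|D|+|E|+|V|=L+r=r(N+1).\]
In any bad policy, at most $m-r=L$ turns precede the watcher's first turn. So $G$ has a small cover by Lemma~\ref{key}(a).

Conversely, given a cover of size $k$, take $\sigma$ from Lemma~\ref{key}(b). Allot $r$ turns to each agent, and set aside one turn of each picker in $\sigma$. Play the other $rN-|E|-k=|D|$ turns of the pickers first, then $\sigma$, and then the watcher's turns. This policy is balanced and bad.

So each of the two classes contains a bad policy iff $G$ has a small cover. Lemma~\ref{bad} completes the proof.
\end{proof}

\section{Recursively balanced and balanced alternating policies}

When the items are picked in rounds, the watcher can be kept waiting only until the end of the first round. Changing the deadline accordingly gives the remaining eight results.

\begin{theorem}\label{rounds}
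For recursively balanced policies, and for balanced alternating policies, {\sc Possible Utilitarian} and {\sc Possible Egalitarian Welfare} are NP-complete, and {\sc Necessary Utilitarian} and {\sc Necessary Egalitarian Welfare} are coNP-complete. This holds even when $m=2n$.
\end{theorem}
\begin{proof}
Take $r=2$, $L=N$ and $|J|=2|E|+k+2$. Then
\[m=N-k+|V|+|J|=2(N+1).\]
Fix two items $a,b\in J$. Within the block $J$, the watcher ranks these two first and the pickers rank them last. For either class, we claim that the following are equivalent:
\begin{enumerate}
\item[(i)] $G$ has a small cover;
\item[(ii)] some policy in the class gives the watcher $\{a,b\}$;
\item[(iii)] some policy in the class is bad.
\end{enumerate}
Given (i), take $\sigma$ from Lemma~\ref{key}(b). Let the first round consist of the $N-|E|-k=|D|$ pickers outside $\sigma$, then $\sigma$, and then the watcher. Let the second round be its reverse. This policy lies in both classes. The watcher picks twice in succession, starting when $E$ is gone and $J$ is untouched, and so takes $a$ and $b$. This proves (ii). Clearly (ii) implies (iii). Finally, at most $N=L$ turns precede the watcher's turn in the first round, so (iii) implies (i) by Lemma~\ref{key}(a).

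The necessary problems are coNP-hard by (iii) and Lemma~\ref{bad}. For the possible problems, let every utility be $1$, except that the pickers value $a$ and $b$ at $0$. This is consistent with the rankings. Every agent gets two items, so the utilitarian target $m$ and the egalitarian target $2$ are each met iff the watcher gets $\{a,b\}$. NP-hardness follows from (ii).
\end{proof}

\begin{table*}[t]
\centering
\small
\begin{tabular}{|l|c|c|c|c|}\hline
 & all policies & balanced & recursively balanced & balanced alternating\\ \hline
{\sc Possible Egalitarian} & NPC (\ref{egal}) & NPC (\ref{egal}) & NPC (\ref{rounds}) & NPC (\ref{rounds})\\ \hline
{\sc Possible Utilitarian} & P (\ref{easy}) & P (\ref{easy}) & NPC (\ref{rounds}) & NPC (\ref{rounds})\\ \hline
{\sc Necessary Egalitarian} & P (\ref{easy}) & coNPC (\ref{nec}) & coNPC (\ref{rounds}) & coNPC (\ref{rounds})\\ \hline
{\sc Necessary Utilitarian} & {\bf coNPC} (\ref{nec}) & coNPC (\ref{nec}) & coNPC (\ref{rounds}) & coNPC (\ref{rounds})\\ \hline
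\end{tabular}
\caption{The classification, with the number of the theorem that proves each entry. NPC and coNPC stand for NP-complete and coNP-complete. The bold entry is open in \cite{akwx}; the others were first proved there.}
\label{summary}
\end{table*}

\section{Other related work}

Several ingredients of the profile have precedents. Aziz, Walsh and Xia \cite[Theorem 9]{awx} use up turns with highly ranked padding items and let a distinguished agent pick last. Asinowski, Keszegh and Miltzow \cite{akm} reduce 1-in-3-SAT to the question of whether a serial dictatorship can use a given house. Like our watcher, one of their agents reaches its target only after a whole block of items has gone. Abraham et al.\ \cite{acmm} prove that finding a smallest Pareto optimal matching is NP-hard, and Cechl\'arov\'a et al.\ \cite{cech} use {\sc Vertex Cover} for a related minimization problem. What we add is the profile with an adjustable deadline and the count in Lemma~\ref{key}(a). That count does not depend on how often each picker moves, which is why it serves all four classes.

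For possible utilitarian welfare under recursively balanced policies, the earlier reduction asks whether an agent can get all of its top items. It needs at least three rounds, since that question takes polynomial time for two \cite[Theorem 13]{awx}. Theorem~\ref{rounds} works with two rounds because the target is met only when the watcher misses its top items.

We claim little novelty for the gadget in Theorem~\ref{egal}. Besides its resemblance to \cite{lee}, it offers each agent either one large item or a full set of small ones. This device goes back at least to Lenstra, Shmoys and Tardos \cite{lst} in scheduling, and to Bez\'akov\'a and Dani \cite{bd} in max-min allocation.

\section{Conclusions}

Theorems~\ref{easy}--\ref{rounds} prove every entry of Table~\ref{summary}, and so recover and complete the classification of \cite{akwx}. Eleven of the thirteen hardness results come from one profile with two choices of parameters. By Lemma~\ref{ties}, all thirteen hold for polynomially bounded utilities without ties.

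Aziz, Kalinowski, Walsh and Xia also ask about possible egalitarian welfare over all policies when $n<m<2n$. Theorem~\ref{egal} shows hardness at every fixed ratio $m/n>1$. It does not address instances in which $m-n$ grows very slowly with $n$.

\begin{thebibliography}{99}
\small

\bibitem{acmm}
D.~J. Abraham, K.~Cechl\'arov\'a, D.~F. Manlove and K.~Mehlhorn.
Pareto optimality in house allocation problems.
In {\em Proc.\ ISAAC 2004}, LNCS 3341, 3--15.

\bibitem{akm}
A.~Asinowski, B.~Keszegh and T.~Miltzow.
Counting houses of Pareto optimal matchings in the house allocation problem.
arXiv:1401.5354, 2014.

\bibitem{akwx}
H.~Aziz, T.~Kalinowski, T.~Walsh and L.~Xia.
Welfare of sequential allocation mechanisms for indivisible goods.
arXiv:1511.08280, 2015.

\bibitem{awx}
H.~Aziz, T.~Walsh and L.~Xia.
Possible and necessary allocations via sequential mechanisms.
In {\em Proc.\ IJCAI}, 468--474, 2015.
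Theorem numbers refer to arXiv:1412.2226.

\bibitem{bd}
I.~Bez\'akov\'a and V.~Dani.
Allocating indivisible goods.
{\em ACM SIGecom Exchanges} 5(3):11--18, 2005.

\bibitem{bl}
S.~Bouveret and M.~Lema\^{\i}tre.
Efficiency and sequenceability in fair division of indivisible goods with additive preferences.
In {\em Proc.\ COMSOC}, 2016.

\bibitem{bk}
S.~J. Brams and D.~L. King.
Efficient fair division: Help the worst off or avoid envy?
{\em Rationality and Society} 17(4):387--421, 2005.

\bibitem{cech}
K.~Cechl\'arov\'a, P.~Eirinakis, T.~Fleiner, D.~Magos, I.~Mourtos and E.~Potpinkov\'a.
Pareto optimality in many-to-many matching problems.
{\em Discrete Optimization} 14:160--169, 2014.

\bibitem{gj}
M.~R. Garey and D.~S. Johnson.
{\em Computers and Intractability}.
Freeman, 1979.

\bibitem{kuhn}
H.~W. Kuhn.
The Hungarian method for the assignment problem.
{\em Naval Research Logistics Quarterly} 2:83--97, 1955.

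\bibitem{lee}
E.~Lee.
APX-hardness of maximizing Nash social welfare with indivisible items.
arXiv:1507.01159, 2015.

\bibitem{lst}
J.~K. Lenstra, D.~B. Shmoys and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
{\em Mathematical Programming} 46:259--271, 1990.

\bibitem{ss}
D.~Saban and J.~Sethuraman.
The complexity of computing the random priority allocation matrix.
{\em Mathematics of Operations Research} 40(4):1005--1014, 2015.

\bibitem{ttc}
L.~Shapley and H.~Scarf.
On cores and indivisibility.
{\em Journal of Mathematical Economics} 1(1):23--37, 1974.

\end{thebibliography}

\end{document}
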